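# How well can log-linear models self-normalize on the sphere?

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear model is self-normalized if its partition function $Z$ is close to one on most contexts. We determine how close it can be when contexts are uniform on a sphere in $\mathbb R^d$ and the $k$ classes have unrestricted weights and biases. Suppose $k$ is polynomial in $d$. Among models whose predictions carry a fixed positive amount of information about the context, the least possible $\mathbb E|\log Z|$ is $k^{-1/2}$, up to polylogarithmic factors. If every logit has standard deviation bounded below, the error is at least the inverse square root of the model's own perplexity, again up to such factors. For $\log k=o(d)$ and information $r\log k$, we find the exact exponent of the optimal error, which changes form at $r=1/4$. Random weight vectors attain both optimal rates. A construction shows that the condition $\log k=o(d)$ cannot be dropped.

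## 1 Introduction

This paper proves limits on self-normalization that no training procedure can overcome when contexts are uniformly distributed on a sphere.

A language model can avoid summing over its vocabulary if its raw scores already add up to about one. Such models are trained with noise-contrastive estimation (Vaswani et al., 2013) or a penalty on the log-normalizer (Devlin et al., 2014). Andreas and Klein (2015) observe that exactly normalized contexts lie on the boundary of a convex region. They prove that distributions near a normalizable set are approximately normalizable, and that normalization error generalizes from training data. Neither theorem says how small this error can be for a model that makes informative predictions.

The sphere is the simplest convex boundary on which to ask. There, Arora et al. (2016) show that $k$ *random* word vectors give relative fluctuations of $\tilde O(k^{-1/2})$ in the normalizer. One might expect optimized vectors to do far better, since they can be arranged so that their fluctuations cancel. The lower bounds we know of do not exclude this. Andreas et al. (2015) bound normalizer variance for a particular family of conditional distributions on the hypercube, and only over parameters that represent the given distribution exactly. In the related *soft covering* problem of information theory, Yagli and Cuff (2019) find the exact error exponent of random codes. He et al. (2024) give a converse for all codes and show that random codes can be suboptimal. Those results concern exponentially large codebooks for discrete memoryless channels.

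We organize the paper around two questions. *Can trained weights beat random ones?* And *what does information cost* in normalization error? For polynomial vocabularies and weight norms bounded below, we show that choosing the directions of the weights gains at most a polylogarithmic factor. We then find the exponent of the optimal tradeoff for all subexponential vocabularies. The lower bounds are our contribution. The matching upper bounds adapt known random constructions.

## 2 Preliminaries

The context $X$ is uniform on $\{x\in\mathbb R^d:\|x\|^2=d\}$, where $\|\cdot\|$ is the Euclidean norm. A *model* has at most $k$ classes, with arbitrary weights $\theta_y\in\mathbb R^d$ and biases $b_y\in\mathbb R$:

$$f_y(x)=\exp\{\theta_y^\top x+b_y\},\qquad Z(x)=\sum_y f_y(x),\qquad p(y|x)=\frac{f_y(x)}{Z(x)}.$$

**Definition 1.** The *normalization error* of a model is $\varepsilon=\mathbb E|\log Z(X)|$.

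This is the quantity studied by Andreas and Klein. Shifting all biases leaves $p$ unchanged, so our lower bounds on $\varepsilon$ also hold for the standard deviation of $\log Z$.

A unigram model can have $\varepsilon=0$, so we must also measure how much a model uses its context.

**Definition 2.** Draw $Y\sim p(\cdot|X)$ from the model. Its *information* is the mutual information $I=I(X;Y)$, and its *perplexity* is $\mathrm{ppl}=\exp H(Y|X)$. We write $\varepsilon^*(k,d,J)$ for the infimum of $\varepsilon$ over models with $I\ge J$.

Thus $I\le\log k$ is the model's log-likelihood advantage over the best unigram model, measured on its own samples.

Throughout, logarithms are natural and $L=\log k$. We write $\theta_y=\beta_yu_y$ with $\beta_y\ge0$ and $\|u_y\|=1$, so $\beta_y$ is the standard deviation of the logit of $y$. Finally, $\pi_y=\mathbb Ef_y(X)$.

## 3 Can trained weights beat random ones?

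With enough classes, the sphere presents no obstacle.

**Observation.** *A continuum of classes with a common norm and uniformly distributed directions has a constant normalizer.*

A finite model can try to imitate this one by choosing its directions carefully. Our first result compares any such choice with a random one. Full proofs of all theorems are in the appendices.

**Theorem 1.** *Fix $a\ge1$ and $\beta>0$. There are $C,k_0$ such that the following holds for $k_0\le k\le d^a$. Take any model with all $\beta_y\ge\beta$. Let $\tilde Z$ be the normalizer obtained by keeping its norms and biases and redrawing its directions independently and uniformly. Then*

$$\mathbb E|Z-\mathbb EZ|\ \ge\ L^{-C}\,\mathbb E|\tilde Z-\mathbb EZ|,$$

*where the right side averages over both contexts and directions.*

*Proof sketch.* Restrict $Z$ to a small sphere around a context and extract one spherical harmonic of even degree. Correlated classes reinforce each other in this harmonic. Nearly orthogonal classes can cancel, but only negligibly once the degree is a large multiple of $\log k/\log d$. Hypercontractivity bounds the harmonic by the mean absolute error. A second moment argument compares what survives with a sum of independent terms.

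The same method limits how confident a self-normalized model can be.

**Theorem 2.** *Fix $a\ge1$ and $\beta>0$. There are $C,k_0$ such that, for $k_0\le k\le d^a$, every model satisfies*

$$\mathbb E\Big(\sum_{y:\,\beta_y\ge\beta}p(y|X)^2\Big)^{1/2}\le L^C(\varepsilon+k^{-3}).$$

*If all $\beta_y\ge\beta$, then*

$$\varepsilon\ \ge\ L^{-C}\,\mathbb E\|p(\cdot|X)\|\ \ge\ L^{-C}\,\mathrm{ppl}^{-1/2}.\tag{1}$$

*Proof sketch.* Small $\varepsilon$ allows $Z$ to be enormous on rare contexts. We show that the classes responsible can be deleted with little change to the predictions. The harmonic argument then applies to the remaining classes.

Random models of constant norm have $\varepsilon=O(k^{-1/2})$, so the exponent in (1) is sharp. Goldberger and Melamud (2018) report that larger language models have both lower perplexity and larger normalizer variance. Equation (1) points in the same direction, although we have not checked its hypotheses for their models.

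## 4 What does information cost?

We now drop all assumptions on the weights. Define

$$\alpha(r)=\begin{cases}\frac12-r,&0<r\le\frac14,\\[2pt](1-\sqrt r)^2,&\frac14\le r<1.\end{cases}$$

**Theorem 3.**

*(a) Fix $a\ge1$ and $J>0$. There are $C,k_0$ such that, for $k_0\le k\le d^a$,*

$$L^{-C}k^{-1/2}\le\varepsilon^*(k,d,J)\le Ck^{-1/2}.$$

*(b) Fix $0<r<1$. If $k\to\infty$ and $\log k=o(d)$, then*

$$\varepsilon^*(k,d,r\log k)=k^{-\alpha(r)+o(1)}.$$

*Both upper bounds are attained with equal norms, equal biases and random directions taken in antipodal pairs.*

*Proof sketch.* By the logarithmic Sobolev inequality, information $I$ requires substantial mass on classes of norm about $\sqrt{2I}$ or more. Their scores have approximately log-normal tails, and the argument for Theorem 1 prevents the resulting fluctuations from cancelling.

Part (a) shows that the rate of Arora et al. is optimal over all parameter settings, up to logarithms. The upper bound in (b) is a soft covering calculation. Its transition at $r=1/4$ is the one in the fluctuations of the random energy model (Bovier et al., 2002). The lower bound shows that no arrangement of directions, norms and biases improves the exponent on either side of the transition.

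## 5 When can the limit be broken?

Part (b) fails as soon as the vocabulary grows at any exponential rate.

**Theorem 4.** *For every $c,M>0$ there is $r\in(0,1)$ such that, for $k=\lceil e^{cd}\rceil$ and all large $d$,*

$$\varepsilon^*(k,d,r\log k)\le k^{-M}.$$

*Proof sketch.* There are now enough classes to match the moments of the uniform distribution up to a degree proportional to $d$. Only a Taylor remainder is left.

## 6 Relation to neural networks

RMS normalization (Zhang and Sennrich, 2019) places the input of a softmax layer on a sphere, but does not make it uniform. The distribution matters. On the subset $\{\pm1\}^d$, the two scores $e^{\pm x_1}/(2\cosh1)$ normalize exactly. The perplexity bound does extend to an arbitrary encoder once its output is turned through a fixed angle in a random direction.

**Corollary 5.** *Fix $a\ge1$, $\beta>0$ and $0<\tau\le1$. Let $X_0$ have any distribution on the sphere. Let the context be $\sqrt{1-\tau}\,X_0+\sqrt{\tau d}\,U$, with $U$ a uniform unit vector orthogonal to $X_0$. Suppose that almost surely every $\theta_y$ is at distance at least $\beta$ from the line spanned by $X_0$. Then (1) holds for $k_0\le k\le d^a$, with $C,k_0$ depending only on $a,\beta,\tau$.*

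*Proof.* Given $X_0$, the model is log-linear in $\sqrt{d-1}\,U$, with weight norms at least $\sqrt\tau\beta$. Apply Theorem 2 in dimension $d-1$, using $k\le(d-1)^{2a}$. Then average over $X_0$ and apply Jensen's inequality. ∎

## 7 Conclusion

For uniform contexts on a sphere, random weights achieve the optimal exponent in the tradeoff between information and normalization whenever the vocabulary is subexponential in the dimension. For polynomial vocabularies and constant information, they are optimal up to logarithmic factors. Those factors are large in our proofs, so the bounds describe scaling and are not numerical predictions. We do not know whether they can be replaced by constants.

## A Conventions and standard facts

In Appendices A–D, $k$ and $d/L$ exceed a large constant. Constants in the lemmas are absolute. Let $\ell$ be the least positive even integer with $(L/d)^\ell\le k^{-16}$, and put $\eta=\ell/L$. Then

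$$\frac{16}{\log(d/L)}\le\eta\le\frac{16}{\log(d/L)}+\frac2L.$$

So $\eta\le1/32$, and $\eta$ exceeds any fixed multiple of $\sqrt{L/d}$. If $k\le d^a$, then $\ell=O(a)$. If $k\to\infty$ and $L=o(d)$, then $\eta\to0$.

**Marginals.** For a unit vector $u$, the variable $u^\top X$ has density $h(z)\propto(1-z^2/d)_+^{(d-3)/2}$. Its even moments are at most those of a standard Gaussian. Thus $\varphi(\beta)=\log\mathbb Ee^{\beta u^\top X}$ lies in $[0,\beta^2/2]$, and $\Pr(|u^\top X|>t)\le2e^{-t^2/2}$. For $z^2\le d/2$ and $(\beta+1)^2\le d/2$,

$$h(z)=e^{-z^2/2+O(1+z^4/d)},\qquad\varphi(\beta)=\beta^2/2-O(1+\beta^4/d).\tag{2}$$

The second estimate follows by integrating the first over $[\beta,\beta+1]$. For unit vectors with inner product $\rho\in(-1,1)$, the two projections have joint density

$$\frac{d-2}{2\pi d\sqrt{1-\rho^2}}\Big(1-\frac qd\Big)_+^{(d-4)/2},\qquad q=\frac{z^2+z'^2-2\rho zz'}{1-\rho^2}\ge\frac{z^2+z'^2}{1+|\rho|}.\tag{3}$$

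**Noise.** Put $X_t=\sqrt{1-t}\,X+\sqrt{td}\,U$, where $U$ is a uniform unit vector orthogonal to $X$. By rotation invariance, $X_t$ is uniform on the sphere.

**Curvature.** Let $\mu$ have density proportional to $e^{\theta^\top x}$ on the sphere. Its Bakry–Émery curvature is at least $\lambda=1-2/d-\|\theta\|/\sqrt d$. When $\lambda>0$, it therefore satisfies (Bakry et al., 2014)

$$\operatorname{Var}_\mu g\le\frac1\lambda\mathbb E_\mu\|\nabla g\|^2,\qquad\mathrm{KL}(\nu\|\mu)\le\frac1{2\lambda}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2.\tag{4}$$

We write $\mu_y$ for the measure with density $f_y/\pi_y$.

**Harmonics.** Let $U$ be a uniform unit vector in $\mathbb R^n$, with $n=d-1$. Let $F_\ell$ denote the projection of $F(U)$ onto spherical harmonics of degree $\ell$. Hypercontractivity of the Poisson semigroup (Beckner, 1992) gives

$$\|F_\ell\|_{L^2}\le\eta^{-\ell/2}\|F\|_{L^{1+\eta}}.\tag{5}$$

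Let $G$ be the Gegenbauer polynomial of degree $\ell$ for this sphere, with $G(1)=1$. Let $D_\ell\ge((n-1)/\ell)^\ell$ be the dimension of the space of harmonics. The Funk–Hecke and addition formulas (Atkinson and Han, 2012) show that $F=\sum_yw_ye^{\kappa_yv_y^\top U}-1$, with unit vectors $v_y$, satisfies

$$\|F_\ell\|_{L^2}^2=\sum_{y,y'}w_yw_{y'}\,\gamma(\kappa_y)\gamma(\kappa_{y'})\,G(v_y^\top v_{y'}),\tag{6}$$

where $\gamma(\kappa)=\sqrt{D_\ell}\,\mathbb E[e^{\kappa U_1}G(U_1)]$. By Rodrigues' formula, this expectation equals $\kappa^\ell\,\mathbb Ee^{\kappa U'_1}/\prod_{j=0}^{\ell-1}(n+2j)$, with $U'$ a uniform unit vector in $\mathbb R^{n+2\ell}$. Also $\gamma(\kappa)\le\|e^{\kappa U_1}\|_{L^2}$. Hence, for $\kappa\ge0$,

$$\Big(\frac{\kappa}{2\sqrt{\ell d}}\Big)^\ell\le\gamma(\kappa)\le e^{\kappa^2/n}.\tag{7}$$

The zeros $\pm\zeta_i$ of $G$ are the eigenvalues of a Jacobi matrix with zero diagonal and squared off-diagonal entries

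$$\frac{j(j+n-3)}{(2j+n-2)(2j+n-4)}\le\frac jn,\qquad1\le j<\ell.$$

So $|\zeta_i|\le\zeta:=2\sqrt{\ell/n}$, and $2\zeta\le\sqrt{L/d}\le\eta/2$. Write $G(\rho)=\prod_{i=1}^{\ell/2}(\rho^2-\zeta_i^2)/(1-\zeta_i^2)$. This is nonnegative for $|\rho|\ge\zeta$, and otherwise has magnitude at most $(2\zeta)^\ell\le k^{-8}$. For $|\rho|\ge2\zeta$ it is at least $(\rho/2)^\ell$. Therefore

$$G(\rho)\ge-k^{-8}\ \text{ for all }\rho,\qquad G(\rho)\ge(\eta/4)^\ell\ \text{ for }|\rho|\ge\eta/2.\tag{8}$$

## B Removing badly behaved classes

The first step below resembles the noise sensitivity arguments used for intersections of halfspaces (Kane, 2014).

**Lemma 6.** *There is an absolute constant $A\ge20$ such that every model has a set $K$ of classes, all with $\beta_y\le A\sqrt L$, for which*

$$\delta:=\mathbb E\sum_y\big|p(y|X)-f_y(X)\mathbf 1_{y\in K}\big|=O(L\varepsilon+k^{-7}).$$

*In particular, $Z_K=\sum_{y\in K}f_y$ satisfies $\mathbb E|Z_K-1|\le\delta$.*

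*Proof.* Call $y$ *long* if $\beta_y>A\sqrt L$, and *short* otherwise. Let $W$ and $Z_0$ be the sums of the long and short scores. Put $\Omega=\{x:|u_y^\top x|\le4\sqrt L\text{ for all }y\}$, so $\Pr(\Omega^c)\le2k^{-7}$.

*Long classes.* Fix $X=x\in\Omega$ and a long class $y$, and let $z=u_y^\top x$. Then

$$u_y^\top X_{1/L}-z\ge\big(\sqrt{d-z^2}\,U_1-4\big)/\sqrt L,$$

where $U_1$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. By (2), the right side is at least $1/\sqrt L$ with probability at least an absolute constant $c>0$. In that event $f_y$ grows by a factor of at least $e^A$.

The fraction of $W(x)$ carried by the classes that grow in this way lies in $[0,1]$ and has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. Fix $A\ge20$ with $e^A\ge8/c^2$. Then

$$\Pr\big(W(X_{1/L})\ge(4/c)W(x)\ \big|\ X=x\big)\ge c/2.$$

Let $m=\mathbb E\min(W,2)$. Since $X_{1/L}$ is uniform, we get

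$$m\ge2\,\mathbb E[W;\,W<c/2,\,\Omega],\qquad\Pr(W\ge2)\ge\tfrac c2\Pr(W\ge c/2,\,\Omega).$$

Hence $m\le m/2+(4/c)\Pr(W\ge2)+2\Pr(\Omega^c)$. Since $\Pr(W\ge2)\le\varepsilon/\log2$, it follows that $m=O(\varepsilon+k^{-7})$.

*Short classes.* Let $\chi=\min\{1,(3-Z_0)_+\}$. Almost everywhere, $\|\nabla\chi\|\le3A\sqrt L\,\mathbf 1\{2<Z_0<3\}$. By (4), with $\lambda\ge1/2$,

$$\sum_{y\text{ short}}\pi_y\operatorname{Var}_{\mu_y}\chi\le2\,\mathbb E\big[Z_0\|\nabla\chi\|^2\big]=O(L\varepsilon).$$

Let $K$ consist of the short classes with $\mathbb E_{\mu_y}\chi\ge1/2$. By Chebyshev's inequality, $4\operatorname{Var}_{\mu_y}\chi$ bounds $\mu_y(Z_0\ge3)$ for $y\in K$, and bounds $\mu_y(Z_0\le2)$ for the other short classes. Thus

$$\mathbb E[Z_K;Z_0\ge3]+\mathbb E[Z_0-Z_K;Z_0\le2]=O(L\varepsilon).$$

When $1/2\le Z\le2$, the sum defining $\delta$ is at most

$$|Z-1|+Z-Z_K\le2|\log Z|+\min(W,2)+(Z_0-Z_K)\mathbf 1\{Z_0\le2\}.$$

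The complementary event has probability at most $\varepsilon/\log2$, and on it the sum is at most $1+Z_K\le4+Z_K\mathbf 1\{Z_0\ge3\}$. Taking expectations proves the lemma. ∎

## C Limits on cancellation

In this appendix, all $\beta_y\le A\sqrt L$ and $\mathbb EZ\le2$. Fix $0<\beta\le A\sqrt L$ and let $S=\{y:\beta_y\ge\beta\}$. Write $y\sim y'$ if $|u_y^\top u_{y'}|\ge\eta$, which includes $y=y'$. Define

$$Q(x)=\sum_{y,y'\in S,\ y\sim y'}f_y(x)f_{y'}(x),\qquad\Delta=\mathbb E|Z-1|+k^{-3},\qquad\Lambda=\Big(\frac{C\sqrt L}{\eta\beta}\Big)^\ell,$$

where $C$ is a large absolute constant.

Put $A'=2A+6$ and $\Omega'=\{x:|u_y^\top x|\le A'\sqrt L\text{ for all }y\}$. Since $\|f_y\|_{L^2}\le\pi_ye^{\beta_y^2}$, the triangle and Cauchy–Schwarz inequalities give

$$\|Z\|_{L^2}\le2k^{A^2},\qquad\mathbb E[Z;\Omega'^c]\le k^{-8}.\tag{9}$$

Using Gegenbauer polynomials to obstruct uniformity is classical (Delsarte et al., 1977; Bourgain et al., 1989). We apply this idea locally, together with the hypercontractive argument behind level-$\ell$ inequalities (O'Donnell, 2014).

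**Lemma 7.** $\mathbb E\sqrt Q\le\Lambda\Delta$.

*Proof.* Fix $X=x\in\Omega'$ and put $z_y=u_y^\top x$. Then $F(U)=Z(X_\eta)-1$ has the form in (6), where $v_y$ is the normalized projection of $u_y$ onto $x^\perp$ and

$$w_y=f_y(x)e^{-(1-\sqrt{1-\eta})\beta_yz_y}=f_y(x)e^{O(\ell)},\qquad\kappa_y=\beta_y\sqrt{\eta(d-z_y^2)}.$$

If $y\sim y'$, then $|v_y^\top v_{y'}|\ge\eta-|z_yz_{y'}|/d\ge\eta/2$. By (7), $0\le\gamma(\kappa_y)\le e^{O(\ell)}$ for all $y$, and $\gamma(\kappa_y)\ge(\beta/\sqrt{8L})^\ell$ for $y\in S$.

In (6), apply the second bound of (8) to the pairs appearing in $Q$, and the first bound to all other pairs:

$$\|F_\ell\|_{L^2}^2\ge e^{-O(\ell)}\Big(\frac{\beta^2\eta}L\Big)^\ell Q(x)-e^{O(\ell)}k^{-8}Z(x)^2.$$

Together with (5), this gives

$$\sqrt{Q(x)}\le e^{O(\ell)}\Big(\frac{\sqrt L}{\eta\beta}\Big)^\ell\big(\|F\|_{L^{1+\eta}}+k^{-4}Z(x)\big).\tag{10}$$

By Jensen's inequality and the uniformity of $X_\eta$, the average of $\|F\|_{L^{1+\eta}}$ over $x$ is at most $\|Z-1\|_{L^{1+\eta}}$. Hölder's inequality, (9) and $\Delta\ge k^{-3}$ give

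$$\mathbb E|Z-1|^{1+\eta}\le\Delta^{1-\eta}\|Z-1\|_{L^2}^{2\eta}\le\Delta^{1+\eta}\big(3k^{A^2+3}\big)^{2\eta}=\Delta^{1+\eta}e^{O(\ell)}.$$

Now average (10) over $\Omega'$. Outside $\Omega'$, use $\sqrt Q\le Z$ and (9). ∎

Next we compare $Q$ with independent fluctuations. Let $\psi(t)=\min(t,t^2)$, and let $s>0$ be the unique solution of

$$\sum_{y\in S}\mathbb E\,\psi(f_y/s)=1,\tag{11}$$

with $s=0$ if $S$ is empty. With random directions, the scores $\tilde f_y(x)$ at a fixed $x$ are independent, and each has the law of $f_y(X)$. Splitting them at $s$ gives

$$\mathbb E\Big|\sum_{y\in S}(\tilde f_y-\pi_y)\Big|\le\Big(\sum_{y\in S}\mathbb E[f_y^2;f_y\le s]\Big)^{1/2}+2\sum_{y\in S}\mathbb E[f_y;f_y>s]\le3s.\tag{12}$$

**Lemma 8.** $s\le e^{O(\ell)}\,\mathbb E\sqrt Q+k^{-7}$.

*Proof.* Assume $s\ge k^{-7}$. For $y\in S$ put $g_y=\psi(f_y/s)\mathbf 1\{|u_y^\top X|\le A'\sqrt L\}$. With sums over $S$, define

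$$N=\sum_yg_y,\qquad R=\sum_{y\not\sim y'}g_yg_{y'},\qquad V=\sqrt Q/s.$$

By (9) and (11), $1/2\le\mathbb EN\le1$.

Suppose $y\not\sim y'$. On $[-A'\sqrt L,A'\sqrt L]^2$, equations (2) and (3) bound the joint density of $(u_y^\top X,u_{y'}^\top X)$ by $B$ times the product of its marginals, where

$$1\le B=e^{O(1+\eta L+L^2/d)}=e^{O(\ell)}.$$

Hence $\mathbb ER\le B(\mathbb EN)^2\le B$.

Since $\psi(t)\le t^2$, we have $N\le V^2$. Since $\psi(t)\le t$, we have $N^2\le V^2+R$. Put $T=8B$ and consider three cases:

- If $N\le T$, then $N\le\sqrt T\,V$.
- If $N>T$ and $R\le N^2/2$, then $N\le\sqrt2\,V$.
- Otherwise, $N\le2R/T$.

So $N\le\sqrt T\,V+2R/T$ always. Taking expectations gives $1/2\le\sqrt T\,\mathbb EV+1/4$, that is, $s\le4\sqrt T\,\mathbb E\sqrt Q$. ∎

The sum $Q$ contains all diagonal terms. After enlarging the constant in $\Lambda$, the two lemmas give the following.

**Corollary 9.** *Both $s$ and $\mathbb E\big(\sum_{y\in S}f_y^2\big)^{1/2}$ are at most $\Lambda\Delta$.*

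For fixed $\beta$ and $k\le d^a$, we have $\Lambda=L^{O(1)}$. For $\beta^2$ a fixed multiple of $L$ and $L=o(d)$, we have $\log\Lambda=\eta L\log O(1/\eta)=o(L)$.

## D Lower bounds

Constants may now depend on the fixed parameters of each theorem.

*Proof of Theorem 1.* Rescale so that $\mathbb EZ=1$, and put $\Delta_0=\mathbb E|Z-1|$. For a long class, (2) gives

$$\mu_y\big(u_y^\top X\le4\sqrt L\big)\le\frac{e^{-\beta_y\sqrt L}}{\Pr(u_y^\top X\ge5\sqrt L)}\le k^{13-A}\le\frac12.$$

So the total mass $m=\sum_{y\text{ long}}\pi_y$ is at most $2\,\mathbb E[Z;\Omega^c]\le2\Delta_0+4k^{-7}$.

The short classes form a model with $\mathbb E|Z_0-1|\le\Delta_0+m$. Corollary 9 and (12) give

$$\mathbb E|\tilde Z-1|\le3s+2m\le L^{O(1)}(\Delta_0+k^{-3}).$$

By Cauchy–Schwarz, Corollary 9 also gives $(1-m)/\sqrt k\le L^{O(1)}(\Delta_0+k^{-3})$. For large $k$ this forces $\Delta_0\ge k^{-3}$, so the additive term can be absorbed. ∎

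*Proof of Theorem 2.* Apply Lemma 6. If $\delta>1/2$, then $\varepsilon$ is at least a constant times $1/L$, and the first claim is immediate. Otherwise Corollary 9 applies to the classes in $K$. By the triangle inequality, the left side of the first claim is at most

$$\delta+\Lambda(\delta+k^{-3})\le L^{O(1)}(\varepsilon+k^{-3}).$$

If all $\beta_y\ge\beta$, that left side is at least $k^{-1/2}$, so $k^{-3}$ can be absorbed. Finally, Jensen's inequality gives $\sum_yp(y|x)^2\ge e^{-H(Y|X=x)}$, and a second application gives $\mathbb E\|p(\cdot|X)\|\ge\mathrm{ppl}^{-1/2}$. ∎

*Proof of the lower bounds in Theorem 3.* We may assume $\varepsilon\le L^{-3}$. Lemma 6 then gives $L\delta=o(1)$ and $\sum_{y\in K}\pi_y=1+o(1)$.

Let $Y'=Y$ if $Y\in K$, and otherwise draw $Y'$ from $K$ with probabilities $f_y(X)/Z_K(X)$. Then $Y'$ has exactly these conditional probabilities given $X$, and $\Pr(Y\ne Y')\le\delta$. By Fano's inequality,

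$$I\le I(X;Y')+H(Y|Y')=I(X;Y')+o(1).$$

The Euclidean gradient of $\log(f_y/Z_K)$ is $\theta_y-\mathbb E[\theta_{Y'}|X=x]$, and the spherical gradient is no longer. Apply the second inequality of (4) to each posterior of $X$ given $Y'$, with $\mu$ uniform. This gives $I(X;Y')\le(\frac12+o(1))\,\mathbb E\beta_{Y'}^2$. Also $\mathbb E\beta_{Y'}^2\le\sum_{y\in K}\pi_y\beta_y^2+A^2L\,\mathbb E|Z_K-1|$. Therefore

$$\sum_{y\in K}\pi_y\beta_y^2\ge(2-o(1))I-o(1).\tag{13}$$

We apply Corollary 9 to the classes in $K$, for which $\Delta=O(L\varepsilon+k^{-3})$.

(a) Take $\beta=\sqrt J$. By (13) and $\beta_y^2\le A^2L$, we have $\sum_{y\in S}\pi_y\ge J/(2A^2L)$. Hence

$$\frac J{2A^2L\sqrt k}\le\mathbb E\Big(\sum_{y\in S}f_y^2\Big)^{1/2}\le L^{O(1)}(\varepsilon+k^{-3}),$$

which proves the bound.

(b) Fix $0<r'<r$ and take $\beta=\sqrt{2r'L}$. By (13), $\sum_{y\in S}\pi_y\ge m_0:=(r-r')/A^2$. The classes of $S$ with $\pi_y\ge m_0/(2k)$ thus have total mass at least $m_0/2$.

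Put $\tau=\min(\sqrt{r'},1-\sqrt{r'})$ and $t=\tau\sqrt{2L}$. For each of these classes, integrating (2) over $[\beta_y+t,\beta_y+t+1]$ gives

$$\mu_y(u_y^\top X\ge\beta_y+t)\ge k^{-\tau^2-o(1)},$$

uniformly in $y$. On this event,

$$f_y\ge\pi_ye^{\beta_y^2/2+\beta_yt}\ge v:=\tfrac12m_0\,k^{-1+r'+2\tau\sqrt{r'}}.$$

By (11), there is $T=k^{-\tau^2-o(1)}$ such that

$$s=\sum_{y\in S}\mathbb E\big[f_y\min(1,f_y/s)\big]\ge T\min(1,v/s).$$

So $s\ge\min(T,\sqrt{vT})$. If $r'\le1/4$, these two terms are $k^{-r'+o(1)}$ and $k^{-1/2+r'+o(1)}$. If $r'\ge1/4$, both are $k^{-(1-\sqrt{r'})^2+o(1)}$. In either case $s\ge k^{-\alpha(r')-o(1)}$.

Since $\Lambda=k^{o(1)}$, Corollary 9 gives $\varepsilon\ge k^{-\alpha(r')-o(1)}$. Let $r'\uparrow r$. ∎

## E Constructions

**Lemma 10.** *Let $Z'(x)=\sum_y\pi_ye^{\beta u_y^\top x-\varphi(\beta)}$, where $\sum_y\pi_y=1$ and $(\beta+1)^2\le d/2$. The model with twice as many classes and normalizer $Z(x)=\frac12(Z'(x)+Z'(-x))$ satisfies*

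$$\varepsilon\le(1+\beta^2/2)\,\mathbb E|Z'-1|,\qquad(\sqrt{2I}-\beta)^2=O(1+\beta^4/d+\varepsilon).$$

*Proof.* Since $\cosh\ge1$, we have $Z\ge e^{-\beta^2/2}$. Hence $|\log Z|\le(1+\beta^2/2)|Z-1|$. Also $\mathbb E|Z-1|\le\mathbb E|Z'-1|$, which proves the first claim.

Now let $\pi_y,u_y$ refer to the doubled model. The Donsker–Varadhan inequality gives $t\,\mathbb E[u_Y^\top X]\le I+t^2/2$ for every $t$, so $\mathbb E[u_Y^\top X]\le\sqrt{2I}$. Thus

$$I\le\mathbb E\log\frac{p(Y|X)}{\pi_Y}\le\beta\sqrt{2I}-\varphi(\beta)+\varepsilon.$$

This rearranges to $(\sqrt{2I}-\beta)^2\le\beta^2-2\varphi(\beta)+2\varepsilon$. Apply (2). ∎

*Proof of the upper bounds in Theorem 3.* Form $Z'$ from $k'=\lfloor k/2\rfloor$ independent uniform directions with $\pi_y=1/k'$. Choose a realization for which $\mathbb E|Z'-1|$ is at most its average over directions.

(a) For constant $\beta$, computing the variance gives $\mathbb E|Z'-1|\le e^{\beta^2}/\sqrt{k'}$. By Lemma 10, $\varepsilon=O(k^{-1/2})$, and $I\ge J$ if $\beta$ is a large enough constant.

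(b) Fix $r<r'<1$. Take $\beta^2=2r'L$ and $q=\min(2,1/\sqrt{r'})$. Since $\psi(t)\le t^q$, equations (11) and (2) give

$$s^q\le k'^{\,1-q}e^{\varphi(q\beta)-q\varphi(\beta)}=k^{(q-1)(qr'-1)+o(1)}=k^{-q\alpha(r')+o(1)}.$$

By (12) and Lemma 10, $\varepsilon\le k^{-\alpha(r')+o(1)}$ and $I=(r'+o(1))L$. Let $r'\downarrow r$. ∎

*Proof of Theorem 4.* Choose $c'>0$ so that $t=\lceil c'd\rceil$ satisfies $2\binom{d+t}t\le k$ for large $d$. By Tchakaloff's theorem (1957), some probability distribution on at most $\binom{d+t}t$ unit vectors has the same moments as the uniform distribution through degree $t$. Use it to define $Z'$, with $\beta^2=8rL$.

Uniformly distributed directions would give the constant normalizer $1$. So in $Z'-1$, the Taylor terms of the exponential through degree $t$ cancel. Using $\mathbb E|u^\top X|^j\le\sqrt{(2j-1)!!}\le j^{j/2}$, we obtain

$$\mathbb E|Z'-1|\le2\sum_{j>t}\frac{\beta^jj^{j/2}}{j!}\le2\sum_{j>t}\Big(\frac{e\beta}{\sqrt t}\Big)^j.$$

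Here $e\beta/\sqrt t=O(\sqrt{rc/c'})$. For sufficiently small $r$, the right side is at most $k^{-M-1}$ for large $d$. Lemma 10 then gives $\varepsilon\le k^{-M}$ and $\sqrt{2I}\ge\beta-O(1+\beta^2/\sqrt d)$. After decreasing $r$ if necessary, the latter is at least $\beta/2$, so $I\ge rL$. ∎
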